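# Moving-Boundary Port-Hamiltonian Systems of Arbitrary Order and Dimension: An Exact Criterion for the Stokes–Dirac Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a linear boundary port-Hamiltonian system on a moving domain has a Stokes–Dirac structure. The Hamiltonian operator has constant coefficients, arbitrary order and a possibly singular leading part. The energy density is Lipschitz, and the domain is a bounded Lipschitz subset of $\mathbb R^d$ carried by a $C^1$ flow. At each time, a structure in scattering form exists for every such motion, and we give a necessary and sufficient condition for a structure with power-conjugate ports. For a homogeneous medium on an interval, the condition is that the two boundary velocities coincide or that no characteristic speed lies in the closed interval between them. This corrects and extends a theorem of Meijer, Das and Weiland, whose same-direction hypothesis is neither necessary nor sufficient. Under the second alternative, and for Lipschitz boundary velocities, we prove that the dynamics are well posed. On intervals with a constant number of power-conjugate ports, we also obtain a moving-mesh discretization that has an exact power balance and converges for smooth solutions.

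## 1 Introduction

A boundary port-Hamiltonian (pH) distributed parameter system (DPS) exchanges energy with its environment through the boundary of its domain. The exchange is encoded by a Stokes–Dirac structure, a space of flows, efforts and boundary ports that equals its own orthogonal complement for the power pairing [2]. On a fixed interval, such structures are known for operators of any order [3–5].

When the boundary moves, it also sweeps energy into or out of the domain. Moving interfaces are studied in [6,7]. Califano et al. [8] describe the swept energy by a port that pairs the boundary velocity with the energy density, and which is therefore nonlinear in the state. The closest work is that of Meijer, Das and Weiland [1]. They pull a first-order system with constant coefficients back from $[a(t),b(t)]$ to $[0,1]$ and derive its power balance. Their main theorem asserts that the result is a linear time-varying Dirac structure, with possibly imaginary ports, whenever $\dot a\dot b\ge0$. They also propose a dynamic mesh, which does not preserve the power balance.

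The hypothesis $\dot a\dot b\geq0$ excludes an interval that expands at both ends. Moreover, the subspace in [1, Thm. 1] conserves power but is not maximal (Remark 1). Two questions thus remain. Which motions admit a Stokes–Dirac structure? Can that structure be kept on a dynamic mesh?

Our contributions are the following.

1. Theorem 1 answers the first question, at each fixed time, for constant-coefficient Hamiltonian operators of any order, Lipschitz energy densities and bounded Lipschitz domains in any dimension. All ports are real. When the criterion fails, no choice of finitely many power-conjugate ports works, but a structure in scattering form still exists.
2. Theorem 2 shows that the structure defines a well-posed, energy-preserving system. It concerns homogeneous media on an interval, with Lipschitz boundary velocities that satisfy the strict form of the criterion. The order is arbitrary and the leading coefficient may be singular.
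3. Theorem 3 answers the second question on intervals, when the criterion holds with a constant number of ports.

The abstract link between boundary ports and equal deficiency indices is known [9–11], and we reprove the version that we need. For first-order operators on an interval, the indices were computed by Erceg and Soni [12]. The work in Theorem 1 lies in determining them for moving domains in the remaining cases. With a singular leading coefficient, the relevant speeds depend on the higher-order terms. The domain of the pulled-back operator can then vary in time even before boundary conditions are imposed. This separates Theorem 2 from the results of [13,14] on time-varying energy densities on fixed domains.

Section 2 fixes notation. Section 3 contains the main results and examples, Section 4 treats dynamic meshing, and Section 5 concludes. The proofs are in the Appendix.

## 2 Notation and preliminaries

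Time runs over $\mathbb T=[0,t_f]$. Functions are $\mathbb R^n$-valued unless stated otherwise, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ or to the Hilbert space at hand. A *smooth* function on a domain is the restriction of a function in $C_c^\infty(\mathbb R^d)$. We write $Z^+$ for the pseudoinverse of $Z$.

The *indices* $\operatorname{ind}_\pm\beta\in\mathbb N\cup\{\infty\}$ of a symmetric form $\beta$ are the suprema of the dimensions of subspaces on which $\pm\beta$ is positive definite. They are unchanged by pull-back under a linear surjection, by Hermitian complexification, and by restriction of a continuous form to a dense subspace.

### 2.1 Linear boundary pH-DPSs

Let $\mathcal X,\mathcal U,\mathcal U_\pm$ be separable real Hilbert spaces. We use two kinds of port space $\mathcal P$, each with a symmetric bilinear form $[\cdot,\cdot]$:

- *power-conjugate ports* $p=(f_\partial,e_\partial)\in\mathcal U\times\mathcal U$, with $[p,p]=2\langle f_\partial,e_\partial\rangle$;
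- *scattering ports* $p=(w_+,w_-)\in\mathcal U_+\times\mathcal U_-$, with $[p,p]=\|w_+\|^2-\|w_-\|^2$.

If $\mathcal U_+=\mathcal U_-$, the two are equivalent through
$$f_\partial=(w_+-w_-)/\sqrt2,\qquad e_\partial=(w_++w_-)/\sqrt2.\tag{1}$$

**Definition 1.** Equip $\mathcal X\times\mathcal X\times\mathcal P$ with the form
$$\langle\!\langle(f,e,p),(f',e',p')\rangle\!\rangle=\langle f,e'\rangle+\langle e,f'\rangle-[p,p'].$$
A subspace with $\mathcal D=\mathcal D^\perp$ is a *Dirac structure* if the ports are power-conjugate, and a *scattering structure* if they are scattering ports.

We consider the systems
$$\partial_tx=\mathcal Je,\qquad e=Qx,\qquad \mathcal J=J(\partial_s)=\sum_{|\alpha|\le N}J_\alpha\partial_s^\alpha,\tag{2}$$
with constant real matrices satisfying $J_\alpha^\top=(-1)^{|\alpha|+1}J_\alpha$. Here $N\ge1$. If $N\ge2$, some $J_\alpha$ with $|\alpha|=N$ is nonzero. The symmetric matrix $Q(s)$ is bounded, Lipschitz and uniformly positive definite on $\mathbb R^d$.

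## 3 Moving-boundary port-Hamiltonian systems

### 3.1 Dynamics on a moving domain

**Assumption 1.** The sets $\Omega(t)=h(t,\hat\Omega)\subset\mathbb R^d$ are bounded Lipschitz domains. The map $h(0,\cdot)$ is affine with positive determinant, and $\partial_th=v(t,h)$, where $v$ and $D_sv$ are bounded and continuous on $\mathbb T\times\mathbb R^d$.

For $d=1$, this covers every interval $(a(t),b(t))$ with $a<b$ of class $C^1$. One takes $h=a+\ell\hat s$ on $\hat\Omega=(0,1)$, where $\ell=b-a$, and cuts off the affine velocity far away.

Extending the scaling in [1], define the unitary map
$$\mathcal T(t):L^2(\Omega(t))\to\mathcal X:=L^2(\hat\Omega),\qquad \mathcal Tz=(\det D_{\hat s}h)^{1/2}\,z\circ h.$$
To an effort $e$ we associate $\hat e=\mathcal TQ^{-1/2}e$. The new state is $\hat x=\mathcal TQ^{1/2}x$. Thus $\hat x=\hat e$ when $e=Qx$, and
$$H=\tfrac12\int_{\Omega(t)}x^\top Qx\,ds=\tfrac12\|\hat x\|^2 .$$
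Put
$$\mathcal L(t)=\mathcal J+Q^{-1/2}\big(v\cdot\nabla+\tfrac12\operatorname{div}v\big)Q^{-1/2},\qquad \hat{\mathcal L}\hat e=\mathcal TQ^{1/2}\mathcal Le.\tag{3}$$

**Lemma 1.** If $e$ is Lipschitz in $(t,s)$ and $e(t)\in H^N(\Omega(t))$, then
$$\partial_t\hat e-\hat{\mathcal L}\hat e=\mathcal TQ^{1/2}\big(Q^{-1}\partial_te-\mathcal Je\big).\tag{4}$$
In particular, (2) becomes $\partial_t\hat x=\hat{\mathcal L}(t)\hat x$.

*Proof.* See Appendix A.

For $d=N=1$ and constant $Q$, these are the dynamics of [1], up to the constant factor $Q^{1/2}$ in the state.

### 3.2 Conservation of energy

The rate of change of $H$ is $\frac12\beta(e,e)$, where
$$\beta(e,\eta)=\langle\mathcal Le,\eta\rangle+\langle e,\mathcal L\eta\rangle .$$
Let $n_\pm(t)$ be the indices of $\beta$ on smooth functions. Let $\nu$ be the outer normal, and let $\operatorname{tr}e$ collect the boundary values of the derivatives of $e$ of order less than $N$.

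For $d=1$, write $\mathbf e=(e,e',\dots,e^{(N-1)})$, so that $\operatorname{tr}e=(\mathbf e(a),\mathbf e(b))$. With $J_k=0$ for $k>N$, define
$$\Sigma_0=\big[(-1)^iJ_{i+j+1}\big]_{i,j=0}^{N-1},\qquad \Sigma(s,c)=\Sigma_0+\operatorname{diag}\big(cQ(s)^{-1},0,\dots,0\big).$$
The symmetric matrix $\Sigma_0$ is the one used for fixed intervals in [3].

**Lemma 2.** For smooth $e$ and $\eta$, the value $\beta(e,\eta)$ depends only on $\operatorname{tr}e$ and $\operatorname{tr}\eta$, and
$$\beta(e,\eta)=\langle\mathcal Je,\eta\rangle+\langle e,\mathcal J\eta\rangle+\int_{\partial\Omega}(v\cdot\nu)\,\eta^\top Q^{-1}e.\tag{5}$$
If $N=1$, then
$$\beta(e,\eta)=\int_{\partial\Omega}\eta^\top Be,\qquad B=\sum_{|\alpha|=1}\nu^\alpha J_\alpha+(v\cdot\nu)Q^{-1}.\tag{6}$$
If $d=1$, then
$$\beta(e,\eta)=(\operatorname{tr}\eta)^\top\mathbf B\operatorname{tr}e,\qquad\mathbf B=\operatorname{diag}\big(-\Sigma(a,\dot a),\,\Sigma(b,\dot b)\big).\tag{7}$$

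*Proof.* See Appendix A.

### 3.3 Characteristic speeds

Let $d=1$. Partition
$$\Sigma_0=\begin{bmatrix}J_1&Y^\top\\Y&Z\end{bmatrix},$$
and put $\mathcal K=\{z\in\mathbb R^n:Yz\in\operatorname{ran}Z\}$ and $n_c=\dim\mathcal K$. Let the columns of $K$ be a basis of $\mathcal K$. The *characteristic speeds* $c_1(s),\dots,c_{n_c}(s)$ are the roots, with multiplicity, of
$$\det\Big(K^\top\big(J_1-Y^\top Z^+Y+cQ(s)^{-1}\big)K\Big)=0.\tag{8}$$
They are real, since the pencil is symmetric and definite. For $N=1$, the blocks $Y$ and $Z$ are absent, and the speeds are the eigenvalues of $-J_1Q(s)$.

**Lemma 3.** Let $d=1$.

(i) The indices are
$$n_\pm=\operatorname{rank}Z+2(n-n_c)+\#\{j:\pm(c_j(a)-\dot a)>0\}+\#\{j:\pm(\dot b-c_j(b))>0\}.\tag{9}$$

(ii) The characteristic speeds at $s$ are exactly the finite limit points, as $\xi\to\infty$, of the phase velocities, that is, of the roots $c$ of $\det\big(J(\mathrm i\xi)+\mathrm i\xi cQ(s)^{-1}\big)=0$.

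*Proof.* See Appendix B.

### 3.4 Port-Hamiltonian formulation

#### 3.4.1 Flows and efforts

We can write $\mathcal Le=\mathcal Je+\sum_k\partial_k(v_kQ^{-1}e)+R_0e$ with $R_0\in L^\infty$. Hence $\mathcal Le$ is a distribution for every $e\in L^2$. Give
$$\mathcal W_{\max}=\{e\in L^2(\Omega(t)):\mathcal Le\in L^2(\Omega(t))\}$$
the graph norm, and let $\mathcal W=\mathcal W(t)$ be the closure of the smooth functions in it. An *effort space* is any subspace $\mathcal V\subset\mathcal W_{\max}$ that contains the smooth functions.

**Definition 2.** A *Stokes–Dirac structure at time $t$* is a Dirac structure of the form
$$\hat{\mathcal D}(t)=\{(\hat{\mathcal L}\hat e,\ \hat e,\ \Gamma e):e\in\mathcal V\},\tag{10}$$
where $\mathcal V$ is an effort space and $\Gamma:\mathcal V\to\mathcal P$ is linear.

No formula or continuity is prescribed for $\Gamma$. The nonexistence statements below therefore cover every choice of linear ports.

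#### 3.4.2 Boundary ports

For $d=1$, let the columns of $O_\pm$ be orthonormal bases of the positive and negative spectral subspaces of $\mathbf B$. Set
$$w_\pm=W_\pm\operatorname{tr}e,\qquad W_\pm=O_\pm^\top|\mathbf B|^{1/2}.\tag{11}$$
These maps extend continuously to $\mathcal W$. If $n_\pm$ are constant on $\mathbb T$, we choose $W_\pm$ continuous in $t$, and Lipschitz if $\dot a$ and $\dot b$ are Lipschitz. Both facts are justified in Appendix C.2.

For $d\ge2$, let $w_\pm$ be the orthogonal projection of $e\in\mathcal W$, in the graph inner product, onto
$$\mathcal U_\pm=\{u\in\mathcal W:\mathcal Lu=\pm u\}.\tag{12}$$
These ports are in general nonlocal along the boundary.

#### 3.4.3 Dirac structure

**Theorem 1.** Consider (2) under Assumption 1, and fix $t\in\mathbb T$.

**(a)** For every motion, (10) with $\mathcal V=\mathcal W$ and $\Gamma e=(w_+,w_-)$ is a scattering structure, and $\dim\mathcal U_\pm=n_\pm$. The map $\Gamma$ is continuous and onto. For smooth $e$, it depends only on $\operatorname{tr}e$.

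**(b)** A Stokes–Dirac structure exists if and only if $n_+=n_-$. In that case (1) produces one, and every Stokes–Dirac structure has $\dim\mathcal U=n_+$. The condition $n_+=n_-$ reads as follows.

1. If $d=1$, it is
$$\sum_{j=1}^{n_c}\operatorname{sgn}\big(\dot a-c_j(a)\big)=\sum_{j=1}^{n_c}\operatorname{sgn}\big(\dot b-c_j(b)\big),\qquad\operatorname{sgn}0=0.\tag{13}$$
For constant $Q$, this means that $\dot a=\dot b$ or that no characteristic speed lies in the closed interval with endpoints $\dot a$ and $\dot b$.
2. If $d\ge2$ and $N=1$, let $\partial_\pm\Omega$ be the set of boundary points at which $\pm B$ has a positive eigenvalue. The condition is that $\partial_+\Omega$ and $\partial_-\Omega$ both have positive surface measure or both have measure zero.
3. If $d\ge2$ and $N\ge2$, it always holds, with $n_\pm=\infty$.

**(c)** If $n_+\ne n_-$, no Dirac structure with finite-dimensional $\mathcal U$ projects onto $\{(\hat{\mathcal L}\hat e,\hat e):e\in\mathcal V\}$ for an effort space $\mathcal V$. This holds even if the ports are not required to be functions of $e$.

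*Proof.* See Appendix C.

**Remark 1.** The subspace in [1, Thm. 1] has the form (10), up to the constant scaling mentioned above. Its ports are linear functions of $(e(a),e(b))\in\mathbb R^{2n}$. They take values in $(\mathbb R^r\times\omega\mathbb R^n)^2$, where $r=\operatorname{rank}J_1$, and $\omega=1$ or $\omega=\mathrm i$ according to the common sign of the velocities. The port pairing is real on this space, which has real dimension $2n+2r$.

If $J_1\neq0$, some $p\ne0$ is therefore orthogonal to all port values. Then $(0,0,p)$ lies in the orthogonal complement but not in the subspace, so that subspace is not a Dirac structure. The power balance of [1] and the inclusion $\hat{\mathcal D}\subset\hat{\mathcal D}^\perp$ proved there are unaffected.

The next theorem shows that the corrected structure determines the dynamics.

**Theorem 2.** Let $d=1$, let $Q$ be constant, let $h=a+\ell\hat s$, and let $\dot a,\dot b$ be Lipschitz. Suppose that, for every $t\in\mathbb T$, no characteristic speed lies in the closed interval with endpoints $\dot a(t)$ and $\dot b(t)$. Then $m=n_+=n_-$ is constant.

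Let $e_0\in\mathcal W(0)$ and $u\in H^1(\mathbb T,\mathbb R^m)$ satisfy $w_+(e_0)=u(0)$. With $\hat{\mathcal D}(t)$ as in Theorem 1(a), there is a unique Lipschitz function $\hat x:\mathbb T\to\mathcal X$ such that $\hat x(0)=\hat e_0$ and
$$(\partial_t\hat x,\hat x,(u,w_-))\in\hat{\mathcal D}(t)\quad\text{for almost every }t.\tag{14}$$
It satisfies
$$\|\hat x(t)\|^2+\int_0^t|w_-|^2=\|\hat x(0)\|^2+\int_0^t|u|^2.\tag{15}$$
The map $(\hat x(0),u)\mapsto(\hat x(t_f),w_-)$ extends to a unitary operator on $\mathcal X\times L^2(\mathbb T,\mathbb R^m)$.

*Proof.* See Appendix D.

### 3.5 Illustrative examples

**Ideal transmission line.** Take unit inductance and capacitance, so that $e=(V,I)$, $Q=I_2$ and $J_1=-\begin{bmatrix}0&1\\1&0\end{bmatrix}$. The speeds are $\pm1$. For $|c|<1$, put
$$V_c=\tfrac12\big(\sqrt{1-c}\,(V+I)+\sqrt{1+c}\,(V-I)\big),$$
$$I_c=\tfrac12\big(\sqrt{1-c}\,(V+I)-\sqrt{1+c}\,(V-I)\big).$$
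Then $V_cI_c=VI-\frac c2(V^2+I^2)$. By (7) and Appendix C.3, the ports
$$e_\partial=\big(V_{\dot a}(a),V_{\dot b}(b)\big),\qquad f_\partial=\big(I_{\dot a}(a),-I_{\dot b}(b)\big)$$
give a Stokes–Dirac structure for all $|\dot a|,|\dot b|<1$, whatever the signs. At rest they are the terminal voltages and currents.

On the other hand, $\dot a=\frac12$ and $\dot b=2$ give $(n_+,n_-)=(3,1)$. No Stokes–Dirac structure exists, although $\dot a\dot b>0$.

**Higher-order systems.** Let $d=1$ and $N\ge2$. If $J_N$ is invertible, as for the Euler–Bernoulli beam, all phase velocities diverge and $n_c=0$. Theorems 1 and 2 then place no restriction on the size or sign of the boundary velocities.

Singular leading coefficients behave differently. For $Q=I_2$ and
$$\mathcal J=\begin{bmatrix}\partial_s^3&\partial_s^2\\-\partial_s^2&0\end{bmatrix},$$
the phase velocities solve $c^2=\xi^2(c+1)$. The only characteristic speed is $-1$, although $J_1=0$.

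**Acoustics in dimension $d\ge2$.** With unit material constants, the eigenvalues of $B$ are $v\cdot\nu$ and $v\cdot\nu\pm1$. A Stokes–Dirac structure exists unless $v\cdot\nu\ge1$ almost everywhere or $v\cdot\nu\le-1$ almost everywhere.

## 4 Application to dynamic meshing

### 4.1 Spatial discretization scheme

Let $d=1$, and suppose that $n_+=n_-=m$ is constant on $\mathbb T$. We use the ports given by (1) and (11). The port flow is imposed weakly, as in the partitioned finite element method [15]. A related moving-mesh method for the transport equation is given in [16].

Take any Lipschitz nodes $a(t)=s_0(t)<\dots<s_M(t)=b(t)$, with element lengths at most $\Delta\le1$. Fix an integer $r\ge N$. Let $\mathcal V_\Delta(t)$ consist of the $C^{r-1}$ functions that are polynomials of degree at most $2r-1$ on each element.

Choose a basis $\phi_i(t)$ of $\mathcal V_\Delta(t)$ such that the $\hat\phi_i$ are orthonormal and Lipschitz in $t$ with values in $\mathcal X$. Multiplying the nodal basis by the inverse square root of its Gram matrix achieves this.

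Let the $j$-th columns of $F(t)$ and $E(t)$ be $f_\partial(\phi_j)$ and $e_\partial(\phi_j)$. Define
$$A_{ij}=\langle\hat\phi_i,\hat{\mathcal L}\hat\phi_j-\partial_t\hat\phi_j\rangle,\qquad J_\Delta=A-E^\top F.$$
The scheme for $\hat x_\Delta=\sum_iq_i\hat\phi_i$ is
$$\dot q=J_\Delta q+E^\top f_\partial,\qquad e_\partial=Eq.\tag{16}$$

### 4.2 Power balance and convergence

**Theorem 3.** In this setting, the following hold.

(a) For almost every $t$, the subspace $\{(J_\Delta q+E^\top f_\partial,\ q,\ (f_\partial,Eq))\}$ is a Dirac structure. Solutions of (16) satisfy $\frac{d}{dt}\frac12\|\hat x_\Delta\|^2=f_\partial^\top e_\partial$.

(b) Let $x$ solve (2) on the moving interval, with $e=Qx$ the restriction of a $C^{2r+1}(\mathbb R^2)$ function. Suppose that its ports satisfy $f_\partial=u-Re_\partial$, where $R$ is a constant matrix with $R+R^\top\succeq0$. Close (16) by the same relation, and start it from the Hermite interpolant of $e(0)$. Then
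$$\max_{t\in\mathbb T}\|\hat x(t)-\hat x_\Delta(t)\|\le C\Delta^{2r-N},$$
where $C$ depends on the mesh only through a bound on the node velocities.

*Proof.* See Appendix E.

## 5 Conclusions

For the systems (2) under Assumption 1, a scattering structure exists for every motion, and a Stokes–Dirac structure exists exactly when the incoming and outgoing indices agree. On an interval, this is decided by the position of the boundary velocities relative to the characteristic speeds. Under the hypotheses of Theorems 2 and 3, the structure gives well-posed dynamics and survives dynamic meshing. Our results for $d\ge2$ concern each fixed time. We have not addressed well-posedness in that case, or when a boundary velocity crosses a characteristic speed.

# Appendix

## A Proofs of Lemmas 1 and 2

The chain rule and Liouville's formula give
$$\partial_t(\mathcal Tz)=\mathcal T\big(\partial_tz+v\cdot\nabla z+\tfrac12(\operatorname{div}v)z\big).$$
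Taking $z=Q^{-1/2}e$ proves (4).

The second term of $\mathcal L$ in (3) contributes $\operatorname{div}(v\,\eta^\top Q^{-1}e)$ to $\eta^\top\mathcal Le+e^\top\mathcal L\eta$. This gives (5). Since $\mathcal J$ is formally skew-adjoint, integration by parts leaves only boundary terms with derivatives of order less than $N$. For $N=1$ the result is (6).

For $d=1$, a telescoping sum gives
$$\partial_s\sum_{i+j=k-1}(-1)^i\eta^{(i)\top}J_ke^{(j)}=\eta^\top J_ke^{(k)}+e^\top J_k\eta^{(k)} .$$
Summing over $k$ proves (7). ∎

## B Proof of Lemma 3

**(i)** Fix $s$ and $c$, and put $X=J_1-Y^\top Z^+Y+cQ(s)^{-1}$. Split a vector $(z,w)$ according to
$$z=z_1+z_2\in\mathcal K\oplus\mathcal K^\perp,\qquad w=w_1+w_2\in\operatorname{ran}Z\oplus\ker Z .$$
Note that $\mathcal K^\perp=Y^\top\ker Z$. With $\Pi$ the orthogonal projection onto $\mathcal K^\perp$, put
$$w'=w_1+Z^+Yz,\qquad y=Y^\top w_2+\Pi X(z_1+z_2/2).$$
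Completing the square shows that the quadratic form of $\Sigma(s,c)$ is
$$z_1^\top Xz_1+2y^\top z_2+w'^\top Zw'.\tag{17}$$
The map $(z,w)\mapsto(z_1,z_2,y,w')$ is onto $\mathcal K\times\mathcal K^\perp\times\mathcal K^\perp\times\operatorname{ran}Z$. On $\mathcal K$, the form $X$ is congruent to $\operatorname{diag}(c-c_j(s))$. Therefore
$$\operatorname{ind}_\pm\Sigma(s,c)=\operatorname{ind}_\pm Z+n-n_c+\#\{j:\pm(c-c_j(s))>0\}.$$
Since $\operatorname{tr}$ is onto $\mathbb R^{2Nn}$, (7) gives (9).

**(ii)** By (17), $c$ is a characteristic speed if and only if $\ker\Sigma(s,c)$ contains a vector whose first block is nonzero.

Put $G(\zeta)=J(\zeta)/\zeta+cQ^{-1}$, with $Q=Q(s)$ and $\zeta=\mathrm i\xi$. This matrix is Hermitian. The eigenvalues of $Q^{1/2}GQ^{1/2}$ are the numbers $c-c'$, where $c'$ runs over the phase velocities.

Suppose that $\mathbf z=(z_0,\dots,z_{N-1})\in\ker\Sigma(s,c)$ and $z_0\ne0$. For $0\le i<N$, the coefficient of $\zeta^i$ in $G(\zeta)\sum_jz_j\zeta^{-j}$ is $(-1)^i(\Sigma(s,c)\mathbf z)_i=0$. This vector is thus $O(1/\xi)$, so some phase velocity is within $O(1/\xi)$ of $c$.

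Suppose instead that every kernel vector has zero first block. Then $|z_0|\le C|\Sigma(s,c)\mathbf z|$ for all complex $\mathbf z$. For $\mathbf z=(z,\zeta z,\dots,\zeta^{N-1}z)$, we have
$$(\Sigma(s,c)\mathbf z)_i=(-1)^i\zeta^{-i}G(\zeta)z+O(|z|/\xi).$$
Hence $|z|\le C'|G(\zeta)z|$ for large $\xi$, and the phase velocities stay away from $c$. ∎

## C Proof of Theorem 1

The isomorphism $(f,e)\mapsto(\mathcal TQ^{1/2}f,\mathcal TQ^{-1/2}e)$ preserves the pairing. We may therefore work with $\mathcal L$ on $\Omega=\Omega(t)$.

### C.1 The effort space

We use Friedrichs' lemma ([17]; [18, Lemma 17.1.5]). Let $R$ be bounded and Lipschitz, let $u\in L^2(\mathbb R^d)$, and let $\rho_\varepsilon=\varepsilon^{-d}\rho(\cdot/\varepsilon)$ with $\rho\in C_c^\infty$ and $\int\rho=1$. Then
$$\partial_k\big(R(\rho_\varepsilon*u)\big)-\rho_\varepsilon*\partial_k(Ru)\to0\quad\text{in }L^2 .$$
Since $\mathcal J$ commutes with convolution, it follows that
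$$\mathcal L(\rho_\varepsilon*u)-\rho_\varepsilon*\mathcal Lu\to0\quad\text{in }L^2(\mathbb R^d).\tag{18}$$
A tilde will denote extension by zero.

**Claim 1.** *If $u,g\in L^2(\Omega)$ and $\langle\mathcal L\phi,u\rangle+\langle\phi,g\rangle=0$ for all smooth $\phi$, then $u\in\mathcal W$ and $\mathcal Lu=g$.*

The hypothesis says that $\mathcal L\tilde u=\tilde g$ on $\mathbb R^d$. By (18), $\rho_\varepsilon*\tilde u$ converges to $u$ in the graph norm.

**Claim 2.** *If $N=1$ or $d=1$, then $\mathcal W=\mathcal W_{\max}$.*

Let $e\in\mathcal W_{\max}$ and $f=\mathcal Le$.

For $N=1$ the argument is classical. Smooth cutoffs preserve $\mathcal W_{\max}$, so we may assume that $e$ is supported in the interior or in one boundary chart. In the latter case, take $\rho$ supported in a cone such that $s-\varepsilon\operatorname{supp}\rho\subset\Omega$ for $s\in\overline\Omega$ near the support of $e$. For small $\varepsilon$ we have $\rho_\varepsilon*\mathcal L\tilde e=\rho_\varepsilon*\tilde f$ on $\Omega$, and (18) applies.

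For $d=1$ and general $N$, we avoid cutting off $e$. Take $\operatorname{supp}\rho\subset(-1,0)$ and put $e_\varepsilon=\rho_\varepsilon*\tilde e$. The distribution $\mathcal L\tilde e-\tilde f$ is supported in $\{a,b\}$. By (18), $e_\varepsilon\to e$ and $\mathcal Le_\varepsilon\to f$ in $L^2(a,b')$ for every $b'<b$. For smooth $\phi$ vanishing near $b$, we obtain
$$\beta(e,\phi)=-\lim_{\varepsilon\to0}\mathbf e_\varepsilon(a)^\top\Sigma(a,\dot a)\boldsymbol\phi(a).$$
The same argument applies at $b$.

Splitting $\phi$ by a cutoff, we see that $\beta(e,\phi)=0$ whenever $\mathbf B\operatorname{tr}\phi=0$. Hence there is a vector $q$ with $\beta(e,\phi)=q^\top\mathbf B\operatorname{tr}\phi$ for all smooth $\phi$. Choose a polynomial $p$ with $\operatorname{tr}p=q$. Then $\beta(e-p,\phi)=0$ for all smooth $\phi$, so $e-p\in\mathcal W$ by Claim 1.

### C.2 The ports

We show that $\Gamma$ is continuous and onto, and that
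$$\beta(e,\eta)=[\Gamma e,\Gamma\eta]\qquad(e,\eta\in\mathcal W).\tag{19}$$

Let $d=1$. We have $\mathbf B=W_+^\top W_+-W_-^\top W_-$, and the rows of $W_+$ and $W_-$ are together independent. This gives surjectivity, and (19) for smooth functions. Moreover,
$$W_\pm=\pm O_\pm^\top(|\mathbf B|^{1/2})^+\mathbf B .$$
Each component of $w_\pm$ is therefore of the form
$$e\mapsto\beta(e,p),\qquad p\text{ a polynomial of degree less than }2N.\tag{20}$$
So $\Gamma$ and (19) extend continuously to $\mathcal W$.

If $n_\pm$ are constant on $\mathbb T$, the nonzero eigenvalues of $\mathbf B(t)$ stay away from zero. By the holomorphic functional calculus, the two spectral projections, $|\mathbf B|^{1/2}$ and its pseudoinverse are continuous in $t$, and Lipschitz if $\mathbf B$ is. Bases $O_\pm$ with the same regularity are obtained by projecting and orthonormalizing on successive short time intervals. The polynomials in (20) then have this regularity too.

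For $d\ge2$ we use von Neumann's decomposition, as in [11]. The operator $\mathcal A=\mathcal L|_{\mathcal W}$ is closed and densely defined, and $\mathcal A^*\subset-\mathcal A$ by Claim 1. Thus $\mathcal W_0=\operatorname{dom}\mathcal A^*$ is closed in $\mathcal W$, and $\beta(\mathcal W_0,\mathcal W)=0$.

For $u\in\mathcal U_\pm$ we have $\beta(e,u)=\pm\langle e,u\rangle_{\mathcal W}$. Hence $\mathcal W_0$, $\mathcal U_+$ and $\mathcal U_-$ are mutually orthogonal, both in $\mathcal W$ and for $\beta$.

If $e\perp\mathcal W_0$ in $\mathcal W$, then $\langle\mathcal Ae,\mathcal A^*u\rangle=\langle e,u\rangle$ for all $u\in\mathcal W_0$. So $\mathcal Ae\in\mathcal W$ and $\mathcal A^2e=e$, which gives $\frac12(e\pm\mathcal Ae)\in\mathcal U_\pm$. Therefore $\mathcal W=\mathcal W_0\oplus\mathcal U_+\oplus\mathcal U_-$. This proves (19) and surjectivity.

In both cases, (19) and the density of the smooth functions give $\dim\mathcal U_\pm=n_\pm$. If $e$ is smooth and $\operatorname{tr}e=0$, then $\beta(e,\cdot)=0$, and so $\Gamma e=0$.

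### C.3 $\hat{\mathcal D}(t)=\hat{\mathcal D}^\perp(t)$

This step uses only (19) and the surjectivity of $\Gamma$. The inclusion $\hat{\mathcal D}\subset\hat{\mathcal D}^\perp$ is (19).

Conversely, let $(g,u,p)\in\hat{\mathcal D}^\perp$. After subtracting an element of $\hat{\mathcal D}$, we may assume that $p=0$. Claim 1 then gives $u\in\mathcal W$ and $g=\mathcal Lu$. Now $[\Gamma u,\Gamma e]=\beta(u,e)=0$ for all $e\in\mathcal W$, so $\Gamma u=0$. Hence $(g,u,0)\in\hat{\mathcal D}$.

This proves (a). If $n_+=n_-$, we identify $\mathcal U_+$ and $\mathcal U_-$ by a unitary map and apply (1). This proves sufficiency in (b).

### C.4 The indices

For $d=1$, (13) follows from (9). For constant $Q$ and $\dot a<\dot b$, each difference $\operatorname{sgn}(\dot b-c_j)-\operatorname{sgn}(\dot a-c_j)$ is nonnegative. It vanishes exactly when $c_j\notin[\dot a,\dot b]$. The case $\dot b<\dot a$ is symmetric.

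For $d\ge2$, surface measure has no atoms, and traces of smooth functions are dense in $L^2(\partial\Omega)$. Let $B$ be any bounded measurable symmetric matrix function on $\partial\Omega$. The form $\int_{\partial\Omega}e^\top Be$ on smooth functions then has positive index $\infty$ if $B$ has a positive eigenvalue on a set of positive measure, and $0$ otherwise. The same applies to $-B$. By (6), this settles $N=1$.

Now let $d\ge2$ and $N\ge2$. The matrix $P(\xi)=-\mathrm iJ(\mathrm i\xi)$ is Hermitian for real $\xi$. Let $P_N$ be its homogeneous part of degree $N$. Choose $\xi\in\mathbb R^d$ and $z\in\mathbb C^n$ with $z^*P_N(\xi)z\ne0$. By Euler's identity, the real vector $g=\nabla_\xi(z^*P_N(\xi)z)$ is nonzero.

For a smooth scalar function $\phi$, put $e_\lambda=\exp(\mathrm i\lambda\xi\cdot s)\phi z$. Then
$$\mathcal Je_\lambda=\exp(\mathrm i\lambda\xi\cdot s)\Big(\mathrm iP(\lambda\xi)z\,\phi+\sum_k(\partial_kP)(\lambda\xi)z\,\partial_k\phi+O(\lambda^{N-2})\Big).$$
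The first term does not contribute to $\operatorname{Re}\langle\mathcal Je_\lambda,e_\lambda\rangle$, and the last term in (5) is independent of $\lambda$. The Hermitian extension of $\beta$ therefore satisfies
$$\lambda^{1-N}\beta(e_\lambda,e_\lambda)\longrightarrow\int_\Omega g\cdot\nabla|\phi|^2=\int_{\partial\Omega}(g\cdot\nu)|\phi|^2\qquad(\lambda\to\infty).$$
The convergence is uniform on the unit sphere of any finite-dimensional space of functions $\phi$.

The divergence theorem gives
$$\int_{\partial\Omega}g\cdot\nu=0,\qquad\int_{\partial\Omega}(g\cdot s)(g\cdot\nu)=|g|^2|\Omega|>0 .$$
So $g\cdot\nu$ takes each sign on a set of positive measure, and both indices of the limit form are infinite. Hence $n_+=n_-=\infty$.

### C.5 Necessity

Let $\mathcal D$ be a Dirac structure that projects onto the graph of $\mathcal L|_{\mathcal V}$, and let $\mathcal R\subset\mathcal U\times\mathcal U$ be its set of port values. On $\mathcal D$ we have $\beta(e,e')=[p,p']$. So $\beta$ on $\mathcal V$ and $[\cdot,\cdot]$ on $\mathcal R$ have the same indices.

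These indices are $n_\pm$. If $d=1$ or $N=1$, this follows from Claim 2. In the remaining case they are infinite, because $\mathcal V$ contains the smooth functions.

If $q$ lies in the complement $\mathcal R^{[\perp]}$ of $\mathcal R$ for $[\cdot,\cdot]$, then $(0,0,q)\in\mathcal D^\perp=\mathcal D$.

If $\mathcal D$ has the form (10), this forces $q=0$. Thus $\mathcal R$ is dense, and $n_+=n_-=\dim\mathcal U$. This completes (b).

If instead $\dim\mathcal U<\infty$, we conclude that $\mathcal R^{[\perp]}\subset\mathcal R$. Then $\mathcal R$ is the complement of an isotropic subspace, and both of its indices equal $\dim\mathcal U-\dim\mathcal R^{[\perp]}$. This proves (c). ∎

## D Proof of Theorem 2

The functions $\dot a-c_j$ and $\dot b-c_j$ never vanish and have the same sign. By (9), $n_+=n_-$ is constant. We complexify all spaces and regard $w_\pm$ as functions of $\hat e$. On $(0,1)$,
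$$\hat{\mathcal L}=\tilde J(\ell^{-1}\partial)+\ell^{-1}\big(\hat v\,\partial+\dot\ell/2\big),\qquad\tilde J=Q^{1/2}JQ^{1/2},\qquad\hat v=\dot a+\dot\ell\hat s .$$
By Claim 2, its domain is $\hat{\mathcal W}(t)=\{z\in L^2:\hat{\mathcal L}(t)z\in L^2\}$. On this domain,
$$2\operatorname{Re}\langle\hat{\mathcal L}z,z\rangle=|w_+(z)|^2-|w_-(z)|^2.\tag{21}$$

### D.1 Reduction to a fixed domain

Rellich's theorem [19, §II.6.1–6.2] states that a holomorphic matrix family which is Hermitian for real parameters has, near each real parameter, holomorphic eigenvalues and a holomorphic basis of eigenvectors. Apply it at $\theta=0$ to $-\mathrm i\theta^N\tilde J(\mathrm i/\theta)$. For large $|\zeta|$ we obtain
$$\tilde J(\zeta)U_j(1/\zeta)=\mu_j(\zeta)U_j(1/\zeta),\qquad j=1,\dots,n.\tag{22}$$
Here $U=[U_1,\dots,U_n]$ is holomorphic and invertible near $0$, and each $\mu_j$ is meromorphic at infinity. There are two cases.

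- $\mu_j=\gamma_j\zeta^{m_j}+O(\zeta^{m_j-1})$, with $2\le m_j\le N$ and $\gamma_j\neq0$. Put $\kappa_j=\gamma_j\ell^{-m_j}$.
- $\mu_j=\gamma_j\zeta+O(1)$. Put $m_j=1$ and $\kappa_j=(\gamma_j+\hat v)/\ell$. By Lemma 3(ii), $-\gamma_j$ is a characteristic speed.

By hypothesis, no $\kappa_j$ vanishes on $\mathbb T\times[0,1]$.

Let $\mathcal Iy(\hat s)=\int_0^{\hat s}y$. Since $\|\mathcal I^k\|\le1/(k-1)!$, we can substitute $\ell\mathcal I$ into any power series with a positive radius of convergence. Define
$$S(t)=U(\ell(t)\mathcal I).$$
This operator is invertible on $L^2$, with inverse $U^{-1}(\ell\mathcal I)$. Both are entire functions of $\ell$, so they belong to $W^{2,\infty}$ as functions of $t$.

We have $\partial^k\mathcal I^p=\partial^{k-p}$, where negative powers of $\partial$ stand for powers of $\mathcal I$. Comparing Laurent coefficients in (22) therefore gives, for $y\in L^2$,
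$$\Lambda(t)y:=\hat{\mathcal L}Sy=\sum_j\Big(\kappa_jU_j(0)\,\partial^{m_j}y_j+\sum_{0<i<m_j}g_{ij}(t)\,\partial^iy_j\Big)+\mathcal C(t)y.\tag{23}$$
The vectors $g_{ij}$ and the bounded operators $\mathcal C$ on $L^2$ are Lipschitz in $t$.

Put $\mathcal Y=\prod_jH^{m_j}(0,1)$. By (23), $S\mathcal Y\subset\hat{\mathcal W}$. Conversely, let $y$ and $\Lambda y$ be in $L^2$. Suppose that $y_j\in H^{m_j-k}$ for all $j$ and some integer $k\ge1$. This is true for $k=N$. The lower-order terms in (23) then lie in $H^{1-k}$. The vectors $\kappa_jU_j(0)$ form a basis that depends smoothly on $\hat s$, so $\partial^{m_j}y_j\in H^{1-k}$. Hence $y_j\in H^{m_j-k+1}$, and by induction $y\in\mathcal Y$.

We have proved the first of the following statements. The second follows from (23) and the interpolation inequality for intermediate derivatives:
$$\hat{\mathcal W}(t)=S(t)\mathcal Y,\qquad\|y\|_{\mathcal Y}\le C\big(\|\Lambda(t)y\|+\|y\|\big)\quad\text{uniformly in }t.\tag{24}$$
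The family $\Lambda(t):\mathcal Y\to L^2$ is Lipschitz in the operator norm. By (20), so is the family $G(t):\mathcal Y\to\mathbb C^m$ defined by $G(t)y=w_+(S(t)y)$.

### D.2 The implicit Euler step

Fix $t$ and $\tau>0$. We claim that $z\mapsto(z-\tau\hat{\mathcal L}z,w_+(z))$ is a bijection from $\hat{\mathcal W}$ onto $L^2\times\mathbb C^m$. It suffices to prove this for the real spaces. By (21),
$$\|z-\tau\hat{\mathcal L}z\|^2+\tau|w_+|^2=\|z\|^2+\tau^2\|\hat{\mathcal L}z\|^2+\tau|w_-|^2 .$$
So the map is injective and has closed range. If $(g,q)$ is orthogonal to the range, then $(g,-\tau g,(-q,0))\in\hat{\mathcal D}^\perp=\hat{\mathcal D}$. Now (21) gives $-2\tau\|g\|^2=|q|^2$, so $(g,q)=0$.

### D.3 Uniform bounds

Let $t_k=k\tau$ be a uniform partition of $\mathbb T$. A subscript $k$ now refers to time $t_k$, and $\delta x_k=(x_k-x_{k-1})/\tau$. Starting from $x_0=\hat e_0$, define real functions $x_k$ by
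$$\delta x_k=\hat{\mathcal L}_kx_k,\qquad w_+(x_k)=u_k .$$
By (21), $\|x_k\|^2-\|x_{k-1}\|^2\le\tau|u_k|^2$. So the $x_k$ are bounded. Constants below may depend on the data, but not on $k$ or $\tau$.

Put $y_k=S_k^{-1}x_k$ and $g_k=\Lambda_ky_k$. Define
$$z_k=S_k\delta y_k=g_k-(\delta S_k)y_{k-1}\quad(k\ge1),\qquad z_0=g_0-(\delta S_1)y_0 .$$
Then $z_0$ is bounded, $z_k\in\hat{\mathcal W}(t_k)$ for $k\geq1$, and (24) gives $\|y_k\|_{\mathcal Y}\le C(1+\|z_k\|)$.

For $k\ge2$, the discrete product rule gives
$$\delta z_k-\hat{\mathcal L}_kz_k=(\delta\Lambda_k)y_{k-1}-(\delta^2S_k)y_{k-1}-(\delta S_{k-1})\delta y_{k-1}.$$
For $k=1$, only the first term on the right occurs. For every $k\ge1$,
$$w_+(z_k)=\delta u_k-(\delta G_k)y_{k-1},$$
where the case $k=1$ uses the compatibility condition. Consequently,
$$\|\delta z_k-\hat{\mathcal L}_kz_k\|+|w_+(z_k)-\delta u_k|\le C(1+\|z_{k-1}\|).$$
By (21),
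$$\|z_k\|^2-\|z_{k-1}\|^2\le2\tau\operatorname{Re}\langle\delta z_k,z_k\rangle\le C\tau\big(1+\|z_k\|^2+\|z_{k-1}\|^2+|\delta u_k|^2\big).$$
Since $\sum_k\tau|\delta u_k|^2\le\|\dot u\|^2$, the discrete Gronwall inequality bounds $z_k$ for small $\tau$. Hence $y_k$ is bounded in $\mathcal Y$, and $\delta x_k$ is bounded in $L^2$.

### D.4 Passage to the limit

Let $\tau\to0$ along a subsequence. The piecewise constant interpolants of $y_k$ converge weakly-$*$ in $L^\infty(\mathbb T,\mathcal Y)$ to some $y$. The piecewise affine interpolants of $x_k$ converge weakly-$*$ in $W^{1,\infty}(\mathbb T,L^2)$ to a real function $\hat x$ with $\hat x(0)=\hat e_0$.

The step approximations of $S$, $\Lambda$, $G$ and $u$ converge uniformly in norm. Therefore $\hat x=Sy$, $\partial_t\hat x=\Lambda y$ and $Gy=u$, which is (14).

By (21), every Lipschitz solution of (14) satisfies (15). This proves uniqueness. Compatible data are dense, because they include all pairs of test functions. The solution map thus extends to an isometry. Applying (15) to differences shows that this extension agrees with every Lipschitz solution.

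Finally, reverse time. This changes the signs of $\mathcal J$, of the boundary velocities and of the characteristic speeds, and it exchanges $w_+$ and $w_-$. The hypotheses are preserved. Solving backwards shows that the isometry has dense range, so it is unitary. ∎

## E Proof of Theorem 3

**(a)** Since the $\hat\phi_i$ are orthonormal, the matrix $\langle\hat\phi_i,\partial_t\hat\phi_j\rangle$ is skew-symmetric. As $H^N\subset\mathcal W$, (19) gives $A+A^\top=E^\top F+F^\top E$. So $J_\Delta$ is skew-symmetric.

The subspace in (a) is therefore isotropic. Its dimension is $\dim\mathcal V_\Delta+m$, half that of the ambient space, so it is a Dirac structure. The power balance follows from $\|\hat x_\Delta\|=|q|$.

**(b)** Write $e_\Delta=\sum_iq_i\phi_i$. The closed scheme is equivalent to
$$\langle(\partial_t-\hat{\mathcal L})\hat e_\Delta,\hat\phi\rangle=\big(u-Re_\partial(e_\Delta)-f_\partial(e_\Delta)\big)^\top e_\partial(\phi)\qquad(\phi\in\mathcal V_\Delta).$$
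Let $p=\Pi e$ be the Hermite interpolant. Since $r\ge N$, it has the same trace as $e$, and so $u=f_\partial(p)+Re_\partial(p)$.

Test with $\eta=e_\Delta-p$, and use $\langle\hat{\mathcal L}\hat\eta,\hat\eta\rangle=f_\partial(\eta)^\top e_\partial(\eta)$. This gives
$$\frac12\frac d{dt}\|\hat\eta\|^2=-e_\partial(\eta)^\top Re_\partial(\eta)-\langle(\partial_t-\hat{\mathcal L})\hat p,\hat\eta\rangle .$$
Since $\eta(0)=0$, (2) and (4) yield
$$\|\hat\eta(t)\|\le C\int_0^t\big(\|\partial_t(e-p)\|+\|\mathcal J(e-p)\|\big).\tag{25}$$

On an element of length $\Delta_i$, Hermite interpolation satisfies
$$\|\partial_s^k(1-\Pi)\phi\|_\infty\le C\Delta_i^{2r-k}\|\partial_s^{2r}\phi\|_\infty\qquad(0\le k\le2r).$$
Thus $\|e-p\|+\|\mathcal J(e-p)\|\le C\Delta^{2r-N}$.

Let $v_\Delta$ be the piecewise affine interpolant of the node velocities, and put $D_t=\partial_t+v_\Delta\partial_s$. In the affine reference coordinate of an element, $\Pi$ is independent of time and $D_t$ is the time derivative. So the two commute on each element, and there
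$$\partial_t(e-p)=(1-\Pi)D_te-v_\Delta\partial_s(e-p).$$
We have $|v_\Delta|\le C$ and $|\partial_sv_\Delta|\le C/\Delta_i$, so $|\partial_s^{2r}D_te|\le C/\Delta_i$. Both terms on the right are therefore $O(\Delta_i^{2r-1})$. Inserting these bounds into (25) completes the proof. ∎
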